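# Near Bayes-Optimal Experiment Design for Causal Structure Learning with Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an experimenter who knows the Markov equivalence class of a causal DAG on $n$ variables and wants to identify the DAG at the least expected cost. The experimenter chooses adaptively among $k$ actions, which have arbitrary costs and intervene on arbitrary, possibly random, sets of variables. On general graphs, the approximation ratios known for this problem are polynomial in $n$. We give a policy whose expected cost is within a factor $O(\log n\,\log 2k)$ of the Bayes-optimal cost. The guarantee holds for every modular prior and requires only posterior samples, which are available in polynomial time for the uniform prior. One logarithmic factor is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that greedily maximizing information gain per unit cost can lose a factor $\Omega(n^{1/4})$.

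## 1. Introduction

Predicting the effect of an action on a system requires knowing which of its variables cause which. This knowledge is usually encoded in a directed acyclic graph (DAG) (Pearl, 2009; Spirtes et al., 2000). Observational data determine the DAG only up to Markov equivalence, so the remaining edges have to be oriented by interventions.

In a laboratory, interventions differ in price, only some combinations of targets are feasible, and an attempt may hit unintended variables. Given the list of available actions, one can ask two questions:

1. How cheaply can the hardest DAG in the equivalence class be identified?
2. How cheaply can the DAG be identified on average, under a prior on the class?

The first question has been studied extensively (Hauser & Bühlmann, 2014; Shanmugam et al., 2015). Recent work compares a policy with the *verification cost* $\nu(G)$, which is the least expected cost of orienting $G$ for someone who has already guessed it. For single-variable interventions of unit cost, Choo et al. (2022) achieve $O(\log n)\,\nu(G)$ on every DAG, and they lose one more logarithm when all sets of bounded size are allowed. These bounds also hold on average. With unequal costs, however, the ratio to $\nu(G)$ can be $\Omega(n)$ for every policy (Choo & Shiragur, 2023b). The benchmark was therefore weakened to $\nu^{\max}=\max_G\nu(G)$. The published bounds are $O(\log^2 n)\,\nu^{\max}$ for vertex costs (Choo & Shiragur, 2023b) and $O(\log^4 n)\,\nu^{\max}$ for general random actions (Choo et al., 2024). They give no polylogarithmic guarantee for the second question (see Appendix A).

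The second question is the subject of this paper. It underlies Bayesian experiment design for causal graphs (Tong & Koller, 2001; Murphy, 2001; He & Geng, 2008), and Squires et al. (2020, Section 6) state it as the search for a Bayes-optimal policy. Greenewald et al. (2019) obtain a factor of 2 for trees with unit costs. The approximation guarantees of Ghassami et al. (2018) and Agrawal et al. (2019) concern one batch of experiments.

For general graphs and deterministic actions, the best bounds we know of come from optimal decision trees. They are logarithmic in the number of hypotheses or in the inverse of the smallest prior mass (Kosaraju et al., 1999; Guillory & Bilmes, 2009; Gupta et al., 2017). An equivalence class can have $n!$ members, so this ratio can be of order $n\log n$. For single-variable interventions with vertex costs, a ratio $O(n)$ is known (Choo & Shiragur, 2023b).

**Contributions.** Ghassami et al. (2018) observed that a family of interventions orients only those edges that one of its members orients alone. They used this coverage structure, together with samples from the equivalence class, to maximize the number of edges oriented by a non-adaptive design. In a similar spirit, we treat adaptive identification as a set cover problem whose elements are hidden and can be replaced by posterior samples.

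- We show how to extract from one posterior sample a covering constraint that *every* policy satisfies with constant probability (Theorem 1).
- We feed these constraints to an online set cover rule and obtain an $O(\log n\log 2k)$-approximation of the Bayes-optimal cost (Theorem 2). This holds for all essential graphs, costs and actions, and for all modular priors.
- We show that two standard greedy rules are polynomially worse (Theorem 4).

The update rule is adapted from online set cover (Alon et al., 2009; Buchbinder & Naor, 2009). Exchanging a posterior sample with the truth is the standard device in the analysis of Thompson sampling (Russo & Van Roy, 2014). Following one branch of the optimal policy, and the recursion over doubling budgets, are familiar from adaptive covering (Im et al., 2016; Navidi et al., 2020).

## 2. Problem Description

Let $G^*$ be the unknown DAG on a set $V$ of $n$ variables. We assume causal sufficiency and faithfulness, and that the Markov equivalence class $\mathcal G$ of $G^*$ is known and has at least two members. We write $H$ for the skeleton, $\mathrm{Pa}_G(v)$ for the parents of $v$, and $\mathrm{An}_G(K)$ for the set $K$ together with its ancestors.

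An orientation of a graph is *moral* if it is acyclic and has no v-structure. In a moral orientation, no induced path contains a collider. Hence a moral orientation of a connected graph has a unique source, and every vertex is reachable from it.

We use the intervention model of Choo et al. (2024). There are $k$ actions. Action $i$ has a cost $w_i>0$ and a distribution $\mathcal D_i$ on subsets of $V$, which we can simulate for free. Performing the action draws a fresh set $I\sim\mathcal D_i$. It reveals $I$ and the direction of every edge *cut* by $I$, that is, every edge with exactly one endpoint in $I$. Actions may be repeated. An action is *deterministic* if $\mathcal D_i$ is a point mass. We scale costs so that $\min_i w_i=1$.

**Definition 1.** A member of $\mathcal G$ is *consistent* if it agrees with all answers received so far. An edge is *resolved* if it has the same direction in all consistent DAGs. The *cells* are the vertex sets of the connected components formed by the unresolved edges.

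Cells are the chain components of the interventional essential graph. We need two known facts.

**Proposition 1** (Hauser & Bühlmann, 2012; see also Choo & Shiragur, 2023a). *After any family of interventions:*

1. *Each cell induces a chordal subgraph of $H$, all of whose edges are unresolved.*
2. *All vertices of a cell have the same parents outside the cell.*
3. *The consistent DAGs are exactly those obtained by keeping the resolved edges and giving each cell an arbitrary moral orientation.*

Let $R(\mathcal I,G)$ be the set of initially unresolved edges that a family $\mathcal I$ of interventions resolves when the truth is $G$.

**Proposition 2** (Ghassami et al., 2018, Lemma 2; Choo & Shiragur, 2023a, for general sets). $R(\mathcal I,G)=\bigcup_{I\in\mathcal I}R(\{I\},G)$.

**Definition 2.** A prior $\pi$ on $\mathcal G$ is *modular* if $\pi(G)\propto\prod_{v\in V}f_v(\mathrm{Pa}_G(v))$ for some positive functions $f_v$.

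This is the standard form of prior in Bayesian structure learning (Friedman & Koller, 2003). It includes the uniform prior and is preserved by reweighting with a decomposable score.

A *policy* chooses actions adaptively, possibly at random, until only one consistent DAG remains. We ask: *can one efficiently identify $G^*\sim\pi$ at nearly the smallest possible expected cost?* The benchmark is

$$
\mathrm{OPT}=\inf_{\mathcal A}\ \mathbb E\big[\text{cost of policy }\mathcal A\text{ on }G^*\big],
$$

which we assume to be finite. There are two obstacles. First, $\mathcal G$ may be exponentially large. Second, an expensive action may be worthwhile only because it shows which cheap actions to take later.

The *history* of a policy includes its answers and all its random draws. These draws depend on $G^*$ only through earlier answers. The posterior given the history is therefore $\pi$ conditioned on the consistent DAGs.

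## 3. Proposed Approach

If $G^*$ were known, Proposition 2 would make identification a set cover problem. We first define the elements to be covered.

**Definition 3.** An intervention $I$ *splits* a set $A\subseteq V$ if both $A\cap I$ and $A\setminus I$ are nonempty. A *spine* of a consistent DAG $G$ is a set $\mathrm{An}_{G[X]}(K)$, where $X$ is a cell and $K\subseteq X$ is a clique with $|K|\ge2$.

**Lemma 1.** *Fix $G\in\mathcal G$.*

*(a) Suppose that $|A|\ge 2$, that $G[A]$ is connected and moral, and that all vertices of $A$ have the same parents outside $A$. Then every family of interventions that identifies $G$ has a member that splits $A$.*

*(b) There is a collection $\mathcal P(G)$ of at most $\binom n2$ sets that contains every spine of $G$, at every history consistent with $G$. A current spine has not been split by any past intervention.*

The proof is in Appendix B.

We cannot observe the spines of $G^*$, so we use those of a posterior sample. For an arbitrary clique $K$, an optimal policy need not split a sampled spine. We therefore choose $K$ with care.

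**Definition 4.** A *petal* of a cell $X$ is a pair $(S,Y)$. Here $S\subseteq X$ is a possibly empty clique, and $Y$ is a connected component of the subgraph induced by the vertices of $X$ adjacent to all of $S$. The petal is *open* in an orientation if every edge between $S$ and $Y$ points into $Y$. Otherwise it is *closed*.

**Definition 5.** An *anchor* is a petal $(S,Y)$ together with a clique $K\subseteq Y$, $|K|\ge2$, with the following property. There is a moral orientation $F_0$ of $H[Y]$ such that every moral orientation $F$ of $H[Y]$ agrees with $F_0$ on all edges not contained in $\mathrm{An}_F(K)$.

Within an anchor, interventions that do not split $\mathrm{An}_F(K)$ thus return answers that are fixed in advance. The next lemma is the structural core of the paper.

**Lemma 2.** *For every cell $X$ with $|X|\ge2$, one can find in polynomial time two anchors, possibly equal, such that at least one of them is open in every moral orientation of $H[X]$.*

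The proof is in Appendix C.

**Lemma 3.** *Let $(S,Y)$ be a petal of a current cell. If it is open in a consistent DAG $G$, then replacing $G[Y]$ by any moral orientation of $H[Y]$ gives a consistent DAG, in which all vertices of $Y$ have the same parents outside $Y$. Under a modular prior, conditioned on the history and on the petal being open, $G^*[Y]$ is independent of the directions of all other edges.*

The proof is in Appendix D.

> **Subroutine 1: Spine Sampler**
>
> 1. Take the first cell $X$ with $|X|\ge2$ and compute the two anchors of Lemma 2.
> 2. Choose one of them by a fair coin, and let $K$ be its clique.
> 3. Draw $G'$ from the posterior.
> 4. **Output** $P=\mathrm{An}_{G'[X]}(K)$.

**Theorem 1.** *Let the prior be modular. Fix a history at which $G^*$ is not identified, and let $P$ be the output of Subroutine 1. Let $\mathcal A$ be any policy of finite expected cost, run from the beginning on $G^*$ with fresh randomness. Conditioned on the history, $\mathcal A$ performs an intervention that splits $P$ with probability at least $1/8$.*

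*Proof.* Represent the randomness of $\mathcal A$ by its coins and one infinite list of outcomes for each action. Since $\pi$ is positive, almost every value of this randomness makes $\mathcal A$ terminate on all of $\mathcal G$. Fix such a value.

Condition on the chosen anchor $(S,Y,K)$ and on its being open in both $G^*$ and $G'$. Condition also on the directions $O$ that $G^*$ gives to the edges not in $H[Y]$. By Lemma 3, $G^*[Y]$ and $G'[Y]$ are now independent and identically distributed. Moreover, $O\cup F\in\mathcal G$ for every moral orientation $F$ of $H[Y]$.

Let $I_1,I_2,\dots$ be the interventions that $\mathcal A$ performs on $O\cup F_0$. Consider its run on $O\cup F$. By Lemma 1(a), this run eventually splits $\mathrm{An}_F(K)$. An intervention that does not split this set cuts no edge inside it. By Definition 5, such an intervention receives the same answer on $O\cup F$ as on $O\cup F_0$. Hence the run on $O\cup F$ begins with $I_1,\dots,I_{\tau(F)}$, where

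$$
\tau(F)=\min\{t: I_t\text{ splits }\mathrm{An}_F(K)\}<\infty .
$$

By symmetry, $\tau(G'[Y])\le\tau(G^*[Y])$ with probability at least $1/2$. In that event the run on $G^*$ splits $\mathrm{An}_{G'[Y]}(K)$, and hence it splits the superset $P$.

Let $q_1,q_2$ be the posterior probabilities that the two anchors are open. Lemma 2 gives $q_1+q_2\ge1$. Removing the conditioning, the probability of splitting $P$ is at least $\frac14(q_1^2+q_2^2)\ge\frac18$. ∎

## 4. Sample-and-Cover Algorithm

Algorithm 1 works in phases with doubling budgets. Within a phase it keeps a weight $x_i$ for each action. The weight grows multiplicatively whenever a simulation of the action splits a sampled spine, and real interventions are bought in proportion to the growth. An expensive action that keeps splitting spines is thus eventually bought, even if a cheaper one is available at every step.

Set

$$
L=\lceil2\ln n\rceil,\qquad \ell=\lceil\log_2 2k\rceil,\qquad T=640\,k\ell .
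$$

Both $k$ and $\ell$ are at most $2^{\ell-1}$, so $\log_2(k+T)\le 8+2\ell\le10\ell$. Therefore

$$
2k\log_2(k+T)\le T/32. \tag{1}
$$

> **Algorithm 1: Sample-and-Cover**
>
> **For** phases $j=0,1,2,\dots$, while $G^*$ is not identified:
>
> 1. Set $\beta=2^j$ and $y=\beta/k$. For each $i$, set $r_i=\lceil y/w_i\rceil$, $W_i=r_iw_i$, $\eta_i=y/W_i$ and $x_i=0$. A *batch* of action $i$ consists of $r_i$ independent repetitions.
> 2. Call Raise$(i,\eta_i)$ for each $i$.
> 3. **For** steps $t=1,\dots,T$, while $G^*$ is not identified:
>    - Draw $P_t$ with Subroutine 1.
>    - For each $i$, simulate one batch of action $i$. If one of the simulated sets splits $P_t$, call Raise$(i,\eta_ix_i)$.
>
> **Function** Raise$(i,\delta)$: add $\delta$ to $x_i$. Perform $\lfloor L\delta\rfloor$ real batches of action $i$, and one more with probability $L\delta-\lfloor L\delta\rfloor$.

Note that $0<\eta_i\le1$. Within a phase, let $c_i(P)$ be the probability that a batch of action $i$ contains a set that splits $P$. Define

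$$
h(P)=\sum_i x_i\,c_i(P),
$$

and let $Z$ be the value of $\sum_iW_ix_i$ at the end of the phase.

**Lemma 4.** *Conditioned on the history at the start of phase $j$, we have $\mathbb E[Z]\le y(k+T)$, and the expected cost of the phase is at most $L(1+T/k)\,2^j$.*

*Proof.* For a fixed set $P$, let

$$
M(P)=\mathbf 1[\text{no real intervention of this phase has split }P]\cdot e^{Lh(P)}.
$$

Initially $M(P)=1$. Consider a call Raise$(i,\delta)$ and put $\lambda=L\delta$. The call adds $\lambda c_i(P)$ to the exponent. It fails to split $P$ with probability

$$
(1-c_i(P))^{\lfloor\lambda\rfloor}\big(1-(\lambda-\lfloor\lambda\rfloor)c_i(P)\big)\le e^{-\lambda c_i(P)}.
$$

So $M(P)$ is a supermartingale, even conditioned on $G^*$. Let $M_t$ and $h_t$ be the values just before step $t$, or at the end of the phase if it ends earlier. Then $\mathbb E[M_t(P)\mid G^*]\le1$.

If step $t$ is executed, let $P_t^*$ be the spine of $G^*$ for the cell and clique chosen in that step, and put $U_t=h_t(P_t^*)$. Otherwise put $U_t=0$. By Lemma 1(b),

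$$
e^{LU_t}\le1+\sum_{P\in\mathcal P(G^*)}M_t(P).
$$

The right side has expectation at most $1+\binom n2\le n^2$. Jensen's inequality gives $\mathbb E[U_t]\le(2\ln n)/L\le1$.

The initial calls set $\sum_iW_ix_i$ to $ky$. A later call for action $i$ adds $W_i\eta_ix_i=yx_i$. Given the history and $P_t$, step $t$ therefore adds $y\,h_t(P_t)$ in expectation.

Given the history up to the choice of the clique, the function $h_t$ is fixed, and $G'$ has the same law as $G^*$. Thus $h_t(P_t)$ has the same conditional law as $h_t(P_t^*)$. It follows that

$$
\mathbb E[Z]=ky+y\sum_{t=1}^T\mathbb E[U_t]\le y(k+T).
$$

Finally, Raise$(i,\delta)$ costs $L\delta W_i$ in expectation, so the expected cost of the phase is $L\,\mathbb E[Z]$. ∎

Next we bound the probability $a_j$ that phase $j$ is started. Fix a policy $\mathcal A$ of finite expected cost. Let $C$ be its cost when it is run on $G^*$ with independent randomness.

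**Lemma 5.** *For every $j\ge0$, $\ a_{j+1}\le\frac14a_j+8\Pr[C>2^j]$.*

*Proof.* We use the parameters of phase $j$. Truncate the run of $\mathcal A$ just before its cost would exceed $\beta$, and let $N_i$ count the uses of action $i$ in the truncated run. Group the outcome list of action $i$ into consecutive batches. The truncated run starts $\lceil N_i/r_i\rceil$ of them. Let $b_i(G)$ be the expectation of this number when $G^*=G$.

We have $\lceil N_i/r_i\rceil r_i\le N_i+r_i-1$ and $(r_i-1)w_i<y$. Hence, for every $G$,

$$
\sum_ib_i(G)\,W_i\le\beta+ky=2ky. \tag{2}
$$

Whether a batch is started is independent of its contents. By a union bound, as in Goemans & Vondrák (2006), the truncated run on $G$ splits a fixed set $P$ with probability at most $\sum_ib_i(G)c_i(P)$.

Let $E_t$ be the event that step $t$ of phase $j$ is executed. Then $\Pr[E_t]\ge a_{j+1}$. If $C\le\beta$, the truncated run is the whole run. Theorem 1 therefore gives

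$$
\frac{a_{j+1}}8\le\Pr[C>\beta]+\mathbb E\Big[\mathbf 1_{E_t}\sum_ib_i(G^*)\,c_i(P_t)\Big].
$$

Given $G^*$, the history and $P_t$, step $t$ raises $x_i$ with probability exactly $c_i(P_t)$. Let $u_i$ count the steps of phase $j$ that raise $x_i$. Summing over $t$ gives

$$
\frac T8\,a_{j+1}\le T\Pr[C>\beta]+\mathbb E\Big[\sum_ib_i(G^*)\,u_i\Big]. \tag{3}
$$

If the phase is started, then at its end

$$
Z\ge W_ix_i=y(1+\eta_i)^{u_i}\ge y\,2^{\eta_iu_i}.
$$

So $u_i\le(W_i/y)\log_2(Z/y)$, and (2) gives $\sum_ib_i(G^*)u_i\le2k\log_2(Z/y)$.

By Lemma 4 and Jensen's inequality, the last term of (3) is at most $2k\log_2(k+T)\,a_j$. By (1), this is at most $Ta_j/32$. Multiplying (3) by $8/T$ proves the lemma. ∎

**Theorem 2.** *For every Markov equivalence class, every modular prior and every list of $k$ actions, Algorithm 1 identifies $G^*$ with probability one. Its expected cost is at most*

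$$
66\,L\,(1+640\ell)\cdot\mathrm{OPT}=O(\log n\,\log 2k)\cdot\mathrm{OPT}.
$$

*Proof.* Let $\Sigma_J=\sum_{j=0}^J2^ja_j$. Lemma 5 and the inequality $\sum_{j\ge0:\,2^j<C}2^j\le2C$ give

$$
\Sigma_J\le1+\tfrac12\Sigma_J+16\sum_{j\ge0}2^j\Pr[C>2^j]\le1+\tfrac12\Sigma_J+32\,\mathbb E[C].
$$

Since $C\ge1$, we get $\Sigma_J\le66\,\mathbb E[C]$. This holds for every $J$ and every $\mathcal A$, so

$$
\sum_{j\ge0}2^ja_j\le66\,\mathrm{OPT}. \tag{4}
$$

In particular $a_j\to0$, and the algorithm terminates almost surely. By Lemma 4, its expected cost is at most $L(1+T/k)\sum_j2^ja_j$. ∎

We have not optimized the constants. The algorithm accesses the prior only through one posterior sample per step.

**Theorem 3.** *Suppose that the prior is uniform. Alternatively, suppose that the $f_v$ take rational values computable in polynomial time and that the initial cells have clique number $O(\log n)$. Then:*

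1. *Subroutine 1 runs in expected polynomial time.*
2. *Counting a draw from $\mathcal D_i$ as one operation, phase $j$ takes expected time polynomial in the input size, $j$, and the number of interventions it performs. The expected number of phases is $O(\log(2\,\mathrm{OPT}))$.*
3. *For deterministic actions, Algorithm 1 can be run in expected polynomial time.*

The proof is in Appendix E.

## 5. Lower Bounds

The set cover reduction of Choo et al. (2024) applies to our objective as well.

**Proposition 3.** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no expected polynomial-time policy has approximation ratio $(1-\epsilon)\ln n$, even for the uniform prior and deterministic unit-cost actions.*

*Proof.* Given a set cover instance with $d$ elements, take $d$ disjoint edges, so that $n=2d$. Each set becomes an action that intervenes on one endpoint of each corresponding edge. For every $G^*$, the identifying families are exactly the covers.

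Simulate the policy repeatedly and keep the smallest cover. By Markov's inequality, for large $d$ this gives a $(1-\epsilon/2)\ln d$-approximation with high probability. Achieving that ratio is NP-hard (Dinur & Steurer, 2014). ∎

It is natural to ask whether the usual greedy rules already achieve a ratio like that of Theorem 2. The *information rule* maximizes the entropy of the answer per unit cost. The *splitting rule*, which underlies the greedy decision tree bounds, maximizes the expected posterior mass eliminated per unit cost.

**Theorem 4.** *For infinitely many $n$, there is an instance with a modular prior and $k=O(n)$ deterministic actions on which both rules have expected cost $\Omega(n^{1/4})\cdot\mathrm{OPT}$.*

The proof is in Appendix F. On these instances, Algorithm 1 is within a factor $O(\log^2n)$ of optimal.

## 6. Conclusion

We considered identifying a causal DAG at minimum expected cost when interventions have arbitrary prices and targets. Because interventions resolve edges one at a time, this is a covering problem with hidden elements. Spines of posterior samples can stand in for those elements. This reduces the approximation ratio from polynomial in $n$ to $O(\log n\log 2k)$, which the standard greedy rules do not achieve.

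Two questions remain open. A factor $\log 2k$ separates Theorem 2 from Proposition 3. Also, Lemma 3 uses modularity, and we make no claim for general priors.

## References

Agrawal, R., Squires, C., Yang, K., Shanmugam, K., and Uhler, C. ABCD-strategy: Budgeted experimental design for targeted causal structure discovery. *AISTATS*, 2019.

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. The online set cover problem. *SIAM J. Comput.*, 2009.

Buchbinder, N. and Naor, J. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.

Chickering, D. M. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

Choo, D. and Shiragur, K. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023a.

Choo, D. and Shiragur, K. New metrics and search algorithms for weighted causal DAGs. *ICML*, 2023b.

Choo, D., Shiragur, K., and Bhattacharyya, A. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.

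Choo, D., Shiragur, K., and Uhler, C. Causal discovery under off-target interventions. *AISTATS*, 2024.

Dinur, I. and Steurer, D. Analytical approach to parallel repetition. *STOC*, 2014.

Dirac, G. A. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg*, 1961.

Friedman, N. and Koller, D. Being Bayesian about network structure. *Machine Learning*, 2003.

Gavril, F. Algorithms for minimum coloring, maximum clique, minimum covering by cliques, and maximum independent set of a chordal graph. *SIAM J. Comput.*, 1972.

Ghassami, A., Salehkaleybar, S., Kiyavash, N., and Bareinboim, E. Budgeted experiment design for causal structure learning. *ICML*, 2018.

Goemans, M. and Vondrák, J. Stochastic covering and adaptivity. *LATIN*, 2006.

Greenewald, K., Katz, D., Shanmugam, K., Magliacane, S., Kocaoglu, M., Boix-Adserà, E., and Bresler, G. Sample efficient active learning of causal trees. *NeurIPS*, 2019.

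Guillory, A. and Bilmes, J. Average-case active learning with costs. *ALT*, 2009.

Gupta, A., Nagarajan, V., and Ravi, R. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Math. Oper. Res.*, 2017.

Hauser, A. and Bühlmann, P. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.

Hauser, A. and Bühlmann, P. Two optimal strategies for active learning of causal models from interventional data. *Int. J. Approx. Reason.*, 2014.

He, Y. and Geng, Z. Active learning of causal networks with intervention experiments and optimal designs. *JMLR*, 2008.

He, Y., Jia, J., and Yu, B. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *JMLR*, 2015.

Im, S., Nagarajan, V., and van der Zwaan, R. Minimum latency submodular cover. *ACM Trans. Algorithms*, 2016.

Kosaraju, S. R., Przytycka, T. M., and Borgstrom, R. On an optimal split tree problem. *WADS*, 1999.

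Murphy, K. P. Active learning of causal Bayes net structure. Technical report, UC Berkeley, 2001.

Navidi, F., Kambadur, P., and Nagarajan, V. Adaptive submodular ranking and routing. *Oper. Res.*, 2020.

Pearl, J. *Causality*. Cambridge University Press, 2009.

Porwal, V., Srivastava, P., and Sinha, G. Almost optimal universal lower bound for learning causal DAGs with atomic interventions. *AISTATS*, 2022.

Russo, D. and Van Roy, B. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

Shanmugam, K., Kocaoglu, M., Dimakis, A. G., and Vishwanath, S. Learning causal graphs with small interventions. *NeurIPS*, 2015.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.

Squires, C., Magliacane, S., Greenewald, K., Katz, D., Kocaoglu, M., and Shanmugam, K. Active structure learning of causal DAGs via directed clique trees. *NeurIPS*, 2020.

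Tong, S. and Koller, D. Active learning for structure in Bayesian networks. *IJCAI*, 2001.

Wienöbst, M., Bannach, M., and Liśkiewicz, M. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR*, 2023.

# Appendices

## A. Example of Comparison with the Worst-Case Benchmark

Let the essential graph be a path on $n$ vertices, with the uniform prior and single-variable actions. Two adjacent vertices $u,v$ cost $n^2$ each, and all others cost $1$.

If the source is $u$, only an intervention on $u$ or $v$ rules out the source $v$. Hence $\nu^{\max}\ge n^2$. Intervening on all the cheap vertices identifies $G^*$ unless the source is $u$ or $v$. Hence $\mathrm{OPT}\le n+(2/n)n^2=3n$.

## B. Proof of Lemma 1

(a) Let $s,s'$ be the first two vertices of $A$ in a topological order of $G$. Since $s$ is the unique source of $G[A]$, it is the only parent of $s'$ in $A$. Thus $\mathrm{Pa}_G(s')=\mathrm{Pa}_G(s)\cup\{s\}$, that is, the edge $s\to s'$ is covered.

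Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995). An intervention that does not split $A$ receives the same answer on both DAGs, so it does not resolve this edge. By Proposition 2, neither does a family of such interventions. The role of covered edges in verification is due to Choo et al. (2022).

(b) Consider a spine $\mathrm{An}_{G[X]}(K)$. Let $s$ be the source of $G[X]$ and $v$ the last vertex of $K$. Then $s\ne v$. We claim that the spine is the set of vertices on directed paths from $s$ to $v$ in $G$.

Every vertex of the spine is reachable from $s$ and reaches $v$. Conversely, suppose that a directed path from $s$ to $v$ leaves $X$. It then re-enters from some $z\notin X$. By Proposition 1, $z$ is a parent of $s$, which creates a directed cycle. This proves the claim.

Given $G$, the spine is therefore determined by the pair $\{s,v\}$. Related intervals appear in Choo & Shiragur (2023a). Finally, a cell is connected and contains no edge that has been cut, so no past intervention splits it or any of its subsets. ∎

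## C. Proof of Lemma 2

We first note that two different petals $(S,Y_1)$ and $(S,Y_2)$ cannot both be closed in a moral orientation. Suppose that $v_1\to s_1$ and $v_2\to s_2$, with $v_i\in Y_i$ and $s_i\in S$. The vertices $v_1,v_2$ are not adjacent. Avoiding v-structures forces $s_1\ne s_2$, $s_1\to v_2$ and $s_2\to v_1$, which gives a directed cycle.

We maintain two petals, each with $|Y|\ge2$, such that at least one is open in every moral orientation of $H[X]$. Initially both are $(\emptyset,X)$. We show that a petal $(S,Y)$ with $|Y|\ge2$ either yields an anchor or contains a new such pair whose sets are proper subsets of $Y$. In the latter case we replace the current pair by the new one. The size of the larger set then decreases, so after at most $n$ replacements both petals yield anchors.

**Setup.** Find a maximum clique $K$ of $H[Y]$, which takes polynomial time (Gavril, 1972). We have $|K|\ge2$.

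A chordal graph that is not complete has two nonadjacent simplicial vertices (Dirac, 1961). Repeatedly remove a simplicial vertex outside $K$, and reverse the order of removal. This gives an ordering of $Y$ that starts with $K$, in which the earlier neighbors $N^-(v)$ of each vertex $v$ form a clique. Directing all edges forward gives a moral orientation $F_0$. Its source is unique, so $N^-(v)\neq\emptyset$ for all $v\in Y\setminus K$.

For $v\in Y\setminus K$, let $p(v)$ be the last vertex of $N^-(v)$, and define

$$
Q(v)=\begin{cases}K&\text{if }p(v)\in K,\\ N^-(p(v))\cup\{p(v)\}&\text{otherwise.}\end{cases}
$$

Then $Q(v)$ is a clique that contains $N^-(v)$, and all its vertices precede $v$.

Let $S_v=S\cup N^-(v)$. Since $N^-(v)$ is nonempty, every vertex of $X$ adjacent to all of $S_v$ lies in $Y$. Let $(S_v,Y_v)$ be the petal with $v\in Y_v$. The vertex $v$ has no earlier neighbor in $Y_v$. It is therefore the source of $F_0[Y_v]$ and precedes the rest of $Y_v$.

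Call $v$ *tight* if $N^-(v)\cup\{v\}$ is a maximal clique of $H[Y]$, or equivalently if $Y_v=\{v\}$. Such vertices are the sinks of maximal cliques studied by Porwal et al. (2022).

**Propagation.** Suppose that $p(v)$ lies in $K$ or is tight. Then $Q(v)$ is a maximal clique of $H[Y]$, whereas $N^-(v)$ is not. So $Q(v)\setminus N^-(v)$ is nonempty. It lies in a petal $(S_v,Y'_v)$, and $Y'_v\ne Y_v$ because $Y'_v$ contains a vertex that precedes $v$.

Two statements now hold in every moral orientation of $H[X]$ in which $(S_v,Y_v)$ is closed:

- (i) The petal $(S_v,Y'_v)$ is open.
- (ii) If $p(v)\notin K$, the petal $(S_{p(v)},Y_{p(v)})$ is closed.

Statement (i) follows from the first paragraph of this appendix. For (ii), take $a\in Q(v)\setminus N^-(v)$. Then $a\in N^-(p(v))$, and (i) gives $p(v)\to a$. The same argument proves (i) and (ii) for moral orientations of $H[Y]$, with $S$ deleted from the sets $S_v$.

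**Case 1: every vertex of $Y\setminus K$ is tight.** Let $F$ be a moral orientation of $H[Y]$. We prove the following by induction along the ordering: if $v\notin K$ has a child in $N^-(v)$ under $F$, then

$$
N^-(v)\cup\{v\}\subseteq\mathrm{An}_F(K).
$$

If $p(v)\in K$, then $N^-(v)\subseteq K$. Otherwise, (ii) and the tightness of $p(v)$ show that $p(v)$ has a child in $N^-(p(v))$. The induction hypothesis then gives $N^-(v)\subseteq Q(v)\subseteq\mathrm{An}_F(K)$. In both cases $v$ has a child in $\mathrm{An}_F(K)$, so $v$ belongs to that set too.

An edge on which $F$ and $F_0$ disagree either lies in $K$ or points, under $F$, from some $v\notin K$ into $N^-(v)$. In both cases it is contained in $\mathrm{An}_F(K)$. Thus $(S,Y,K)$ is an anchor.

**Case 2: some vertex of $Y\setminus K$ is not tight.** Let $v_0$ be the first such vertex, and let $d=|N^-(v_0)|$. Then $|Y_{v_0}|\ge2$. The clique $N^-(v_0)\cup\{v_0\}$ is not maximal, so $|K|\ge d+2$. The propagation step applies to $v_0$ and to every earlier vertex outside $K$.

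Suppose that $v_i\notin K$ has been defined and $|N^-(v_i)|=d$. Then $|Q(v_i)|\ge d+1$. If equality holds, then $Q(v_i)\neq K$, and we put $v_{i+1}=p(v_i)$. This is an earlier vertex outside $K$ with $|N^-(v_{i+1})|=d$.

The sequence must end at some $v_m$ with $|Q(v_m)|\ge d+2$, and then $|Y'_{v_m}|\ge2$. If $(S_{v_0},Y_{v_0})$ is closed, then $m$ applications of (ii) and one of (i) show that $(S_{v_m},Y'_{v_m})$ is open.

These two petals form the new pair. Their sets are proper subsets of $Y$, because they avoid the nonempty sets $N^-(v_0)$ and $N^-(v_m)$, respectively. All steps take polynomial time. ∎

## D. Proof of Lemma 3

Let $X$ be the cell, and let $\Pi$ be its set of outside parents, which is determined by the history. Suppose that the petal is open in $G$.

Let $z\in X\setminus S$ be a parent of some $v\in Y$. All vertices of $S$ are also parents of $v$, and $G[X]$ is moral. So $z$ is adjacent to all of $S$. It is also adjacent to $v$, and hence $z\in Y$. Therefore

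$$
\mathrm{Pa}_G(v)=\Pi\cup S\cup\mathrm{Pa}_{G[Y]}(v)\qquad\text{for all }v\in Y. \tag{5}
$$

Replace $G[Y]$ by a moral orientation $F$. Parent sets of vertices outside $Y$ do not change, and (5) holds with $F$ in place of $G[Y]$. So no v-structure arises in $X$.

A new directed cycle in $X$ would have to leave $Y$ at some vertex $v$ and follow unchanged edges to some $s\in S$. Together with $s\to v$, this path would be a cycle of $G$. Hence the new orientation of $X$ is moral, and the resulting DAG is consistent by Proposition 1.

The consistent DAGs in which the petal is open thus form a product set, with coordinates $G[Y]$ and the directions of the other edges. By (5), the factors $f_v$ with $v\in Y$ depend only on the first coordinate. The remaining factors depend only on the second. This proves independence. ∎

## E. Proof of Theorem 3

**Sampling.** The cells can be computed in polynomial time (Hauser & Bühlmann, 2012), and Subroutine 1 needs only $G'[X]$. Under the uniform prior, this is a uniformly random moral orientation of the chordal graph $H[X]$. Wienöbst et al. (2023) sample such an orientation in polynomial time.

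For the second class of priors, we use a weighted form of the source-picking recursion of He et al. (2015). Call $B\subseteq X$ a *branch* if it is a connected component of $H[X]$ after deleting a possibly empty clique. Its neighborhood $N(B)$ in $X\setminus B$ is a clique.

Consider the acyclic orientations of the edges meeting $B$ in which all edges between $N(B)$ and $B$ point into $B$, and the parents in $X$ of each vertex of $B$ form a clique. Give each the weight $\prod_{v\in B}f_v(\mathrm{Pa}(v))$, where parent sets include the outside parents $\Pi$ of $X$. Let $\Phi(B)$ be their total weight.

In such an orientation, $B$ has a unique source $b$. It is adjacent to every $a\in N(B)$, since otherwise a shortest path from $a$ to $b$ through $B$ would contain a collider. Given $b$, the components of $B\setminus\{b\}$ are branches that can be oriented independently. Thus

$$
\Phi(B)=\sum_{\substack{b\in B\\ b\text{ adjacent to all of }N(B)}} f_b\big(\Pi\cup N(B)\big)\prod_{B'\text{ component of }B\setminus\{b\}}\Phi(B').
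$$

A chordal graph with clique number $\omega$ has at most $n2^\omega$ cliques, and hence at most $n^22^\omega$ branches. For $\omega=O(\log n)$, we can tabulate $\Phi$ in polynomial time. Choosing each source in proportion to its term, starting from $B=X$, gives an exact posterior sample.

**One phase.** A phase has at most $T$ steps. Its weights are rationals whose bit length is polynomial in the input size and $j$. Each step simulates $\sum_ir_i$ draws. If $r_i>1$, then $\eta_i>1/2$. Since $L\ge2$, a real batch of action $i$ is then performed at the start of the phase. So $\sum_ir_i$ is at most $k$ plus the number of real interventions in the phase.

**All phases.** By (4), $a_j\le\min\{1,66\cdot2^{-j}\,\mathrm{OPT}\}$, which gives the bound on the expected number of phases. For deterministic actions, repetitions return known answers and can be omitted, both in reality and in simulation. Also $\mathrm{OPT}\le\sum_iw_i$. The expected total time is therefore polynomial. ∎

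## F. Proof of Theorem 4

The instance hides a string of $t$ symbols. Reading it forward has one expensive step followed by cheap ones. Reading it backward has $t$ steps, each of which looks better than the first forward step.

**The graph.** Let $t\ge2$ and $s=4t$. Take a clique $M=\{m_{j,a}:1\le j\le t,\ a\in\mathbb Z_s\}$. Each $\sigma\in\mathbb Z_s^t$ defines an ordering of $M$ in $t+1$ segments:

- Segment $0$ consists of $m_{1,\sigma_1}$.
- For $1\le j\le t$, segment $j$ consists of $m_{j+1,\sigma_{j+1}}$, which is omitted if $j=t$, followed by $m_{j,\sigma_j+1},\dots,m_{j,\sigma_j+s-1}$.

A *transition* is a pair $(U,v)$ such that $U$ is the set of predecessors of $v$ in one of these orderings. A transition in segment $j$ determines those of $\sigma_j,\sigma_{j+1}$ that exist, and it depends on no other symbol.

For each transition, add a *marker* vertex $z_{U,v}$ adjacent exactly to $U\cup\{v\}$. The graph is chordal and has $n=\Theta(t^4)$ vertices. Let $\mathcal G$ be the set of its moral orientations.

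**The prior.** Put $f_z\equiv1$ for markers. For $v\in M$, let $f_v$ equal $1$ on the parent sets $U\cup\{z_{U,v}\}$, where $(U,v)$ is a transition, and $\epsilon$ on all others.

The DAGs of weight $1$ are the DAGs $G_\sigma$ defined as follows. The clique is ordered according to $\sigma$. The marker of each transition of this ordering is *active*, meaning that $U\to z_{U,v}\to v$. All other markers are sinks. As $\epsilon\to0$, the prior tends to the uniform distribution on the $G_\sigma$.

**The actions.**

- *Start*, of cost $2t$, intervenes on all markers of segment $0$.
- *Forward*$(j,a)$, of cost $1$, intervenes on the markers of segment $j\ge1$ that have $\sigma_j=a$.
- *Backward*$(j,b)$, of cost $t$, intervenes on the markers of segment $j$ that have $\sigma_{j+1}=b$, for $1\le j<t$. One more backward action of cost $t$ intervenes on all markers of segment $t$.
- Each single vertex can be intervened on at cost $t^3$.

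**The optimal cost.** On $G_\sigma$, Start reveals $\sigma_1$, and Forward$(j,\sigma_j)$ reveals $\sigma_{j+1}$. So a total cost of $3t$ suffices to intervene on all active markers.

This identifies $G_\sigma$ within $\mathcal G$. Acyclicity fixes the order of $M$. Each vertex of $M$ then has a marker parent, so no other marker can be its parent without creating a v-structure. If the DAG is not identified in this way, use the single-vertex actions. For small $\epsilon$, this gives $\mathrm{OPT}\le4t$.

**The greedy cost.** Consider the limiting prior, and suppose that exactly $\sigma_{j+1},\dots,\sigma_t$ have been revealed, where $1\le j\le t$. One backward action reveals $\sigma_j$. Its scores under the two rules are $(\log s)/t$ and $(1-1/s)/t$. Every other action scores strictly less:

- Start has half of these scores.
- Any other forward or backward action either has a known answer or finds an active marker with probability $1/s$. When it finds one, it has at most $s$ possible answers. Its scores are therefore at most $3(\log s)/s$ and $2/s$.
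- A single-vertex action has scores at most $(\log s)/t^2$ and $1/t^3$.

There are finitely many such comparisons, and the scores are continuous in $\epsilon$. For small $\epsilon>0$, both rules therefore begin with $t$ backward actions on every $G_\sigma$. Their expected cost is at least $t^2/2$, so the ratio is at least $t/8=\Omega(n^{1/4})$. ∎
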